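\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}
\title{\LARGE Exact Convergence Criteria for the Multiagent Coordination Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This report studies when the Multiagent Coordination Optimization (MCO) algorithm converges for every objective function. Hui and Zhang gave sufficient conditions, which we show can never be satisfied. We replace them by necessary and sufficient conditions, with exponential rates. For coefficients varying arbitrarily in compact intervals, the criterion is that two joint spectral radii are less than one. For random coefficients satisfying an explicit moment inequality, the uniform law included, it is that one Lyapunov exponent is negative. Both criteria allow switching directed graphs and cover the critical case. We also prove convergence for small steps when each agent draws its own coefficients. Finally, with unit step, unit edge weights and uniform coefficients, MCO diverges almost surely on every connected undirected graph with at least three agents. On a large complete graph with $q$ agents, the step $t/q$ gives convergence for $0<t<3$ and divergence for $t\ge 11/2$.
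\end{abstract}

\section{Introduction}

Particle Swarm Optimization (PSO) \cite{KE} searches for a minimum by accelerating a population of particles toward the best points found so far. Multiagent Coordination Optimization (MCO) \cite{ZH13,HZ1} is a variant in which each agent also adjusts to the positions and velocities of its neighbors in a graph. In both methods the attracting point moves according to comparisons of objective values, and this is the main obstacle to a convergence proof.

The classical stability theory of PSO avoids this obstacle by freezing the attracting points \cite{CK,Poli} or by modeling them as external random inputs \cite{CE}. Borghi, Huang and Kim \cite{BHK} recently treated a moving attractor in a regularized PSO model with friction, by mean-field methods. For first-order consensus-based optimization, finite swarms with agent-wise noise are analyzed in \cite{KHJK,BHW}. These results do not apply to MCO, which is of second order and has no friction: once the agents agree, their common motion is damped only through the motion of the attracting point. The theory of second-order consensus \cite{YCC} describes how the agents come to agree, but not this damping.

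The closest earlier result is Theorem 4.1 of Hui and Zhang \cite{HZ1}. It writes MCO as a switched linear system, with coefficients shared by all agents. It derives convergence from four hypotheses H1--H4, provided that the coefficients lie in a finite set or that one iteration matrix recurs infinitely often. It gives neither a rate nor a converse, and it excludes the uniformly distributed coefficients that the algorithm uses. The method was extended to a modified algorithm in \cite{HZ2}. (See also \cite{HZ16,ZH17}, which we have not examined.) We observe in Lemma~\ref{vac} that H1 and H3 of \cite{HZ1} are incompatible, so that the theorem of \cite{HZ1} covers no choice of parameters.

This report establishes the following results. The objective function is only assumed to be Borel measurable.
\begin{itemize}
\item Theorem~\ref{main} gives necessary and sufficient conditions for convergence of the model of \cite{HZ1}, for arbitrary and for random coefficient sequences. In the random case, under an explicit moment inequality, MCO converges either for every objective function or for none.
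\item Theorem~\ref{agent} lets each agent draw its own coefficients, as in the parallel implementation of \cite{HZ1}. MCO converges for small steps if an averaged matrix is Hurwitz, and fails to converge in mean if that matrix has an eigenvalue with positive real part.
\item Corollary~\ref{const} gives the exact convergence region for constant coefficients and steps less than two. Theorem~\ref{unif} gives explicit ranges of convergent and divergent steps for uniform coefficients.
\end{itemize}
As in \cite{HZ1}, convergence means that the swarm comes to rest at one point. Every such rest state is an equilibrium, so no theorem valid for all initial states can assert that the limit is a minimizer.

We use three familiar devices: the splitting into mean and disagreement from consensus theory, an energy that does not increase at resets, as in reset control \cite{BHCH}, and second-moment calculations of the kind in \cite{Poli}. The main new technical step is the nonquadratic Lyapunov function of Lemma~\ref{gain}.

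Section~\ref{prelim} collects notation and facts on matrix products. Section~\ref{model} states the algorithm and examines the hypotheses of \cite{HZ1}. The general criteria are proved in Section~\ref{analysis} and evaluated in Section~\ref{eval}. Section~\ref{concl} lists what remains open.

\section{Mathematical Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\one$ for the vector of ones. A digraph on $q\ge2$ nodes with weights $a_{ij}\ge0$ has the Laplacian $L$ defined by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. Fix $U\in\R^{q\times(q-1)}$ whose columns form an orthonormal basis of $\one^\perp$. Since $L\one=0$, the eigenvalues of $L$ are $0$ and the eigenvalues $\lambda_2,\dots,\lambda_q$ of $U\T LU$. For an undirected graph we order them increasingly, and $\lambda_2>0$ exactly when the graph is connected. A matrix is \emph{Schur} if its eigenvalues lie in the open unit disk, and \emph{Hurwitz} if they lie in the open left half-plane.

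The \emph{joint spectral radius} of a compact set $\mathcal P$ of real square matrices is
\[
\hat\rho(\mathcal P)=\lim_{k\to\infty}\max_{P_i\in\mathcal P}\|P_{k-1}\cdots P_0\|^{1/k}.
\]
The following two lemmas are known.

\begin{lemma}[\cite{BW,Bar,Wirth}]\label{jsr}
Let $\mathcal P$ be compact.
\begin{itemize}
\item[$i$)] If $r>\hat\rho(\mathcal P)$, there is $C$ such that all products of length $k$ have norm at most $Cr^k$.
\item[$ii$)] If $\hat\rho(\mathcal P)\ge1$, there is a sequence in $\mathcal P$ with $P_{k-1}\cdots P_0\not\to0$.
\item[$iii$)] If $\mathcal P$ has no common invariant subspace other than the two trivial ones, there is a norm $|\cdot|_*$ with $\max_{P\in\mathcal P}|Px|_*=\hat\rho(\mathcal P)|x|_*$ for all $x$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Part $i$) follows from the definition, and $iii$) is Barabanov's theorem \cite{Bar,Wirth}. For $ii$), suppose that every sequence has an initial product of norm less than $1/2$. By compactness of $\mathcal P^{\mathbb N}$, the length of the first such product is bounded by some $m$. Cutting long products into such pieces gives $\hat\rho(\mathcal P)\le2^{-1/m}<1$.
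\end{IEEEproof}

For a bounded stationary ergodic sequence of matrices $P_k$, the \emph{top Lyapunov exponent}
\[
\gamma=\lim_{k\to\infty}k^{-1}\log\|P_{k-1}\cdots P_0\|\in[-\infty,\infty)
\]
exists and is constant almost surely (a.s.) \cite{FK}.

\begin{lemma}[cf.\ \cite{BP}]\label{lyap}
If $P_{k-1}\cdots P_0\to0$ with positive probability, then $\gamma<0$.
\end{lemma}

\begin{IEEEproof}
For some $m\ge1$, the event that $\|P_{k-1}\cdots P_l\|\le1/2$ for all $k\ge l+m$ has positive probability, the same for every $l$. By the ergodic theorem, a.s.\ it occurs for a set of indices $l$ of positive density. Keeping every $m$th such index gives $l_1<l_2<\cdots$ with gaps at least $m$ and $l_i=O(i)$. Then $\|P_{l_{i+1}-1}\cdots P_{l_1}\|\le2^{-i}$, so $\gamma<0$.
\end{IEEEproof}

\section{Multiagent Coordination Optimization Algorithm}\label{model}

\subsection{MCO with Dynamic Graph Topology}

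Let $f:\R^n\to\R$ be Borel measurable. At step $k$ the graph has weights $a_{ij}(k)$ and Laplacian $L_k$. The positions $x_i$, the velocities $v_i$, $i=1,\dots,q$, and the attracting point $p$ evolve in $\R^n$ by
\begin{align}
v_i[k+1]&=v_i[k]+h_k\eta_{i,k}\sum_j a_{ij}(k)(v_j[k]-v_i[k])\nonumber\\
&\quad+h_k\mu_{i,k}\sum_j a_{ij}(k)(x_j[k]-x_i[k])+h_k\kappa_{i,k}(p[k]-x_i[k]),\label{m1}\\
x_i[k+1]&=x_i[k]+h_kv_i[k+1],\label{m2}\\
p[k+1]&=p[k]+\theta_k(x_{j_k}[k]-p[k]).\label{m3}
\end{align}
Here $j_k$ is the least index minimizing $f(x_i[k])$. Step $k$ is \emph{improving} if $f(x_{j_k}[k])<f(p[k])$, and then $\theta_k=1$. Otherwise $\theta_k=h_k\kappa_{p,k}$. The steps $h_k$ are positive, the other coefficients are nonnegative, and all coefficients and weights are uniformly bounded.

The coefficients are \emph{shared} if $\eta_{i,k}=\eta_k$, $\mu_{i,k}=\mu_k$ and $\kappa_{i,k}=\kappa_{p,k}=\kappa_k$ for all $i$. This is the model of \cite[Theorem 4.1]{HZ1}, and in this case we put $\sigma_k=(h_k,\eta_k,\mu_k,\kappa_k,L_k)$. The parallel implementation in \cite{HZ1} draws the coefficients separately for each agent, which the general form (\ref{m1})--(\ref{m3}) permits. That implementation also stores personal best positions. We follow the theorem of \cite{HZ1} in using (\ref{m3}) instead.

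Let $Z=(x_1,\dots,x_q,v_1,\dots,v_q,p)$, with $Z[0]$ deterministic. MCO \emph{converges} if $Z[k]$ tends to a \emph{rest state} $Z^\dagger=(p^\dagger,\dots,p^\dagger,0,\dots,0,p^\dagger)$. It \emph{converges exponentially} if moreover $\|Z[k]-Z^\dagger\|=O(r^k)$ for some $r<1$.

\subsection{The Earlier Sufficient Conditions}

Hypothesis H1 of \cite{HZ1} includes $h_k>0$. Hypothesis H3 requires the matrices that map $Z[k]$ to $Z[k+1]$, for fixed $j_k$ and $\theta_k$, to have norm at most one.

\begin{lemma}\label{vac}
Each of these matrices has norm at least $\sqrt{1+h_k^2}$. Hence H1 and H3 of \cite{HZ1} never hold together.
\end{lemma}

\begin{IEEEproof}
The vector with $x_i=p=0$ and $v_i=a\ne0$ for all $i$ is mapped to the vector with $x_i=h_ka$, $v_i=a$ and $p=0$.
\end{IEEEproof}

\section{Convergence Analysis}\label{analysis}

Each of the $n$ coordinates obeys the scalar form of (\ref{m1})--(\ref{m3}), with the same $j_k$ and $\theta_k$. Our estimates hold for any rule that chooses $j_k$ and the type of step from the past. We therefore work with one coordinate, so that $x,v\in\R^q$ and $p\in\R$.

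We often omit the index $k$ and mark values at time $k+1$ by a superscript $+$. The symbol $\E_k$ denotes expectation given the coefficients and graphs of steps $0,\dots,k-1$. Positive constants $c,C$ may change from line to line. Define
\[
\bar x=\one\T x/q,\quad u=\one\T v/q,\quad y=\bar x-p,\quad \delta=U\T x,\quad w=U\T v.
\]
Put $\xi=(\delta,w)$, $\zeta=(y,u)$ and $\mathcal E=\|\xi\|+\|\zeta\|$. Finally, let $K=\diag(\kappa_{1,k},\dots,\kappa_{q,k})$, $\hat\kappa=\operatorname{tr}K/q$, and
\[
A=U\T\diag(\eta_{i,k})L_kU,\qquad B=U\T(\diag(\mu_{i,k})L_k+K)U.
\]

\begin{lemma}\label{split}
The following statements hold.
\begin{itemize}
\item[$i$)] We have
\begin{gather}
\xi^+=D_k\xi+hy\,g_k,\qquad
D_k=\begin{bmatrix}I-h^2B&h(I-hA)\\-hB&I-hA\end{bmatrix},\quad
g_k=-\begin{bmatrix}hU\T K\one\\U\T K\one\end{bmatrix},\label{xi}\\
u^+=u-h\hat\kappa y+hd,\qquad y^+=(1-\theta)y+hu^+-\theta(x_j-\bar x),\label{uy}
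\end{gather}
where $d=-q^{-1}\one\T[\diag(\eta_{i,k})L_kUw+(\diag(\mu_{i,k})L_k+K)U\delta]$ and $|x_j-\bar x|\le\|\delta\|$.
\item[$ii$)] For shared coefficients, $g_k=0$, the matrix $D_k=D(\sigma_k)$ depends only on $\sigma_k$, and
\begin{equation}\label{zeta}
\zeta^+=M(\sigma_k,\theta_k)\zeta+\phi_k,\qquad
M(\sigma,\theta)=\begin{bmatrix}1-\theta-h^2\kappa&h\\-h\kappa&1\end{bmatrix},\qquad \|\phi_k\|\le C\|\xi\|.
\end{equation}
\item[$iii$)] If MCO converges, then $\mathcal E[k]\to0$. If $\sum_k\mathcal E[k]<\infty$, then MCO converges and $\|Z[k]-Z^\dagger\|\le C\sum_{l\ge k}\mathcal E[l]$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Substitute $x-p\one=U\delta+y\one$ and $v=Uw+u\one$ in (\ref{m1})--(\ref{m3}), use $L_k\one=0$, and multiply by $U\T$ and by $\one\T/q$. This gives $i$). Part $ii$) follows because $U\T\one=0$. For $iii$), note that $\mathcal E$ is continuous and vanishes at rest states. Also, both $|p^+-p|$ and the distance from $Z$ to the rest state at $p$ are at most $C\mathcal E$.
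\end{IEEEproof}

For shared coefficients, then, the disagreement $\xi$ does not depend on $f$. The next lemma provides an energy for $\zeta$ under which an improving step is never worse than a nonimproving one.

\begin{lemma}\label{energy}
Fix $h>0$, and let $\kappa\ge0$ be a bounded random variable with
\begin{equation}\label{K}
\E\kappa>0,\qquad \sqrt{\E(1-h\kappa)^2}+\frac{h^2\,\E\kappa^2}{2\,\E\kappa}<1.
\end{equation}
Then there are a positive definite quadratic form $V$ and $\varrho\in(0,1)$ such that, for all $\zeta\in\R^2$,
\[
V(M(\sigma,1)\zeta)\le V(M(\sigma,h\kappa)\zeta),\qquad \E V(M(\sigma,h\kappa)\zeta)\le\varrho^2V(\zeta).
\]
If $\kappa$ is uniform on $[0,1]$, then (\ref{K}) holds for every $h\in(0,1]$.
\end{lemma}

\begin{IEEEproof}
Put $b=h^2\kappa$, $\bar b=\E b$, $s=\E(1-h\kappa)^2$ and $\tau=1-\E b^2/(2\bar b)$. Then (\ref{K}) says that $\tau>\sqrt s$. Let $\nu=\bar b/\tau$ and $V(\zeta)=(hu)^2+\nu(y-hu)^2$. We have
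\[
V(M(\sigma,\theta)\zeta)=(hu-by)^2+\nu(1-\theta)^2y^2,
\]
which is smallest at $\theta=1$. Furthermore,
\[
V(\zeta)-\E V(M(\sigma,h\kappa)\zeta)=\nu(hu)^2-2(\nu-\bar b)(hu)y+\big(\nu(1-s)-\E b^2\big)y^2.
\]
As a form in $(hu,y)$, this has determinant $2\nu\bar b\tau-s\nu^2-\bar b^2=\bar b^2(1-s/\tau^2)>0$. It is therefore positive definite, which gives $\varrho$. For the uniform law and $0<h\le1$, we have $\tau=1-h^2/3>0$ and $\tau^2-s=h-h^2+h^4/9>0$.
\end{IEEEproof}

When the agents use different coefficients, $g_k\ne0$, and $\xi$ and $\zeta$ drive each other. This coupling cannot simply be neglected for small $h$. The noise entering $\xi$ is of order $h$ per step, whereas a run of improving steps damps $u$ only by a fraction of order $h^2$ per step. The next lemma handles the coupling under the following assumption.
\begin{itemize}
\item[A0)] The step $h_k=h$ is constant. The collections $(L_k,(\eta_{i,k},\mu_{i,k},\kappa_{i,k})_{i=1}^q,\kappa_{p,k})$ are independent and identically distributed in $k$, with arbitrary dependence within a collection. All $\kappa_{i,k}$ and $\kappa_{p,k}$ have the same mean $\bar\kappa>0$.
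\end{itemize}

\begin{lemma}\label{gain}
Given $\bar\kappa,c_0,C_0>0$, there are $h_0,c_*>0$, depending only on these three numbers, with the following property. Assume A0, with $h\le h_0$ and $\kappa_{i,k},\kappa_{p,k}\le C_0$. Suppose that a positive definite quadratic form $W_0(\xi)\le C_0\|\xi\|^2$ satisfies
\begin{equation}\label{ga}
\E_kW_0(\xi^+)\le W_0(\xi)-c_0h\|\xi\|^2+C_0h^2y^2,
\end{equation}
and that
\begin{equation}\label{gb}
\E_k\|w^+\|^2\le C_0(\|\xi\|^2+hy^2),\qquad \E_k|d|\le C_0\|\xi\|.
\end{equation}
Then $\E\,\mathcal E[k]\le C'(1-c_*h^2)^k\mathcal E[0]$, with $C'$ independent of $f$, $Z[0]$ and $k$. In particular, MCO converges exponentially, a.s.\ and in mean.
\end{lemma}

\begin{IEEEproof}
In this proof $c$, $C$ and the constants in $O(\cdot)$ depend only on $\bar\kappa,c_0,C_0$. We take $h\le1$ small in terms of these numbers, and write $\kappa_p=\kappa_{p,k}$.

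\emph{Step 1: separating the choice of the best agent.} Define $e[0]=b[0]=0$ and
\[
e^+=(1-\theta)e-\theta(x_j-\bar x),\qquad b^+=(1-h\kappa_p)b+h\|w^+\|.
\]
Then $|e|\le b+\|\delta\|$ at all times. Indeed, $h\kappa_p\le\theta\le1$ and $\delta^+=\delta+hw^+$, so by induction
\[
|e^+|\le(1-h\kappa_p)b+\|\delta\|\le b^++\|\delta^+\|.
\]
Put $z=y-e-hu$ and $\Delta=(\|\xi\|^2+b^2)^{1/2}$, so that $|e|\le2\Delta$. By (\ref{uy}) and (\ref{gb}),
\begin{equation}\label{uz}
u^+=u-h\hat\kappa(z+hu)+hd',\qquad z^+=(1-\theta)(z+hu),\qquad \E_k|d'|\le C\Delta,
\end{equation}
where $d'=d-\hat\kappa e$.

For small $h$ we have $\E(1-h\kappa_p)^2\le(1-h\bar\kappa/2)^2$. Minkowski's inequality and convexity of the square then give
\[
\E_k(b^+)^2\le(1-h\bar\kappa/2)b^2+(2h/\bar\kappa)\,\E_k\|w^+\|^2 .
\]
Add a small constant multiple of this inequality to (\ref{ga}), and use (\ref{gb}) and $y^2\le C(z^2+h^2u^2+\Delta^2)$. After rescaling, we obtain a combination $W$ of $W_0(\xi)$ and $b^2$, with positive coefficients, such that
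\begin{equation}\label{W}
W\le\Delta^2,\qquad \E_kW^+\le W-ch\Delta^2+Ch^2(z^2+h^2u^2).
\end{equation}

\emph{Step 2: a function whose decrease is linear in $|z|$.} Define the following functions of $(u,z)$, all equal to zero at the origin:
\[
N=\sqrt{u^2+\bar\kappa z^2},\qquad G=\frac{uz|z|}{N^2},\qquad S=\frac{z^2}{N}+hN,\qquad R=|z|+hN.
\]
The functions $N$, $G$ and $z^2/N$ are positively homogeneous of degree one, and their gradients are locally Lipschitz away from the origin. Hence they are globally Lipschitz. For the same reason, their first-order Taylor remainders are $O(h^2N)$ for increments of size $O(hN)$.

Let $Y=z+hu$ and $T=(u-h\hat\kappa Y,\ (1-h\kappa_p)Y)$. By (\ref{uz}), the pair $(u^+,z^+)$ is obtained from $T$ by setting the second entry to zero if the step is improving, and then adding $(hd',0)$. We first estimate our functions at $T$. We may assume $N>0$, since otherwise $T=0$. From $z^2=Y^2-2huY+h^2u^2$ we get
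\[
\E_kN(T)^2=N^2-\bar\kappa h^2u^2-2h\bar\kappa^2Y^2+O(h^2Y^2).
\]
Since $hSN=hz^2+h^2N^2\le C(hY^2+h^2u^2)$, Jensen's inequality yields
\begin{equation}\label{N}
\E_kN(T)\le N-chS.
\end{equation}
Next,
\[
T-(u,z)=h(-\hat\kappa z,\ u-\kappa_pz)+O(h^2N),\quad
\partial_uG=O(z^2/N^2),\quad \partial_zG=2u|z|/N^2+O(z^2/N^2).
\]
Since $u^2/N^2=1-\bar\kappa z^2/N^2$, Taylor's formula gives
\begin{equation}\label{G}
G(T)\ge G+2h|z|-ChS.
\end{equation}
The gradient of $z^2/N$ is $O(|z|/N)$, so in the same way $S(T)\le S+ChR$.

Let $Q=N-\beta G$, where $\beta\in(0,\bar\kappa/2]$ is a small constant. By (\ref{N}), (\ref{G}) and $S\ge hN$, we have $\E_kQ(T)\le Q-chR$. The inequalities $|G|\le z^2/N$ and $N-|u|\ge\bar\kappa z^2/(2N)$ show that
\[
N/2\le Q\le3N/2,\qquad Q(u,0)\le Q(u,z).
\]
Also $S(u,0)\le S(u,z)$. Thus setting the second entry to zero increases neither $Q$ nor $S$. Both functions are Lipschitz, uniformly in $h\le1$. For either type of step we conclude that
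\begin{equation}\label{Q}
\E_kQ^+\le Q-chR+Ch\Delta,\qquad \E_k\max\{S^+-S,0\}\le Ch(R+\Delta).
\end{equation}

\emph{Step 3: combining the estimates.} Put $\epsilon=h^{1/4}$ and $\Gamma=(W+\epsilon^2S^2)^{1/2}$. If $\Gamma=0$, the swarm is at rest and $\Gamma^+=0$, so assume $\Gamma>0$. From $S\ge2\sqrt h\,|z|$ and $S\ge hN$ we get $z^2+h^2u^2\le h^{-1/2}SR$. Also $\epsilon S\le\Gamma\le\Delta+\epsilon S$ and $S\le CR$. Therefore
\[
\frac{h^2(z^2+h^2u^2)}{\Gamma}\le\epsilon hR,\qquad \frac{\Delta^2}{\Gamma}\ge\Delta-\epsilon S\ge\Delta-C\epsilon R.
\]
The triangle inequality and concavity of the square root give
\[
\Gamma^+\le(W^++\epsilon^2S^2)^{1/2}+\epsilon\max\{S^+-S,0\}
\le\Gamma+\frac{W^+-W}{2\Gamma}+\epsilon\max\{S^+-S,0\}.
\]
Taking expectations and using (\ref{W}) and (\ref{Q}), we find
\begin{equation}\label{Gam}
\E_k\Gamma^+\le\Gamma-ch\Delta+C\epsilon h(R+\Delta).
\end{equation}
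Let $\Phi=Q+\Lambda\Gamma$. Choose the constant $\Lambda$ so large that $\Lambda$ times the term $ch\Delta$ in (\ref{Gam}) is at least twice the term $Ch\Delta$ in the first inequality of (\ref{Q}). Since $\epsilon\to0$ as $h\to0$, for small $h$ we obtain
\[
\E_k\Phi^+\le\Phi-ch(R+\Delta)\le(1-c_*h^2)\Phi.
\]
The last inequality uses $\Phi\le C(N+\Delta)$ and $R\ge hN$. Since $W_0$ is positive definite, $\mathcal E$ is bounded by a multiple of $\Phi$. Also $\Phi[0]\le C\mathcal E[0]$. This proves the stated bound. Exponential convergence follows from Lemma~\ref{split}, Markov's inequality and the Borel--Cantelli lemma.
\end{IEEEproof}

We can now state the main result for the model of \cite{HZ1}. For a compact set $\Sigma$ of tuples $\sigma=(h,\eta,\mu,\kappa,L)$, put
\[
\rho_D=\hat\rho\{D(\sigma):\sigma\in\Sigma\},\qquad
\rho_M=\hat\rho\{M(\sigma,h\kappa),M(\sigma,1):\sigma\in\Sigma\},\qquad \rho=\max\{\rho_D,\rho_M\}.
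\]
We use the following two assumptions.
\begin{itemize}
\item[A1)] Every $\sigma\in\Sigma$ is a limit of other elements of $\Sigma$ that differ from it only in $\kappa$. This holds if $\kappa$ ranges over a nondegenerate interval independently of the other entries.
\item[A2)] The sequence $(\sigma_k)$ is stationary and ergodic, with constant $h_k=h$. Each $\kappa_k$ is independent of $(\sigma_0,\dots,\sigma_{k-1})$ and satisfies (\ref{K}).
\end{itemize}

\begin{theorem}\label{main}
Consider (\ref{m1})--(\ref{m3}) with shared coefficients.
\begin{itemize}
\item[C1)] Let $\Sigma$ be compact. If $\rho<r<1$, then for every $f$, every initial state and every sequence in $\Sigma$, MCO converges and $\|Z[k]-Z^\dagger\|\le Cr^k\|Z[0]\|$, where $C$ depends only on $\Sigma$ and $r$.
\item[C2)] Let $\Sigma$ be compact and satisfy A1. Then MCO converges for every $f$, every initial state and every sequence in $\Sigma$ if and only if $\rho<1$.
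\item[C3)] Assume A2, and let $\gamma$ be the top Lyapunov exponent of $(D(\sigma_k))$. If $\gamma<0$, then for every $f$ and every initial state, MCO converges exponentially a.s. If $\gamma\ge0$, then for Lebesgue-almost every initial state, a.s.\ MCO converges for no $f$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Let $\Psi(k,l)=M(\sigma_{k-1},\theta_{k-1})\cdots M(\sigma_l,\theta_l)$, with $\Psi(l,l)=I$. By (\ref{zeta}),
\begin{equation}\label{voc}
\|\zeta[k]\|\le\|\Psi(k,0)\|\,\|\zeta[0]\|+C\sum_{l<k}\|\Psi(k,l+1)\|\,\|\xi[l]\|.
\end{equation}

C1) Take $r_1\in(\rho,r)$. Part $i$) of Lemma~\ref{jsr} gives $\|\xi[l]\|\le Cr_1^l\|\xi[0]\|$ and $\|\Psi(k,l)\|\le Cr_1^{k-l}$. Hence $\mathcal E[k]\le C(k+1)r_1^k\mathcal E[0]$, and part $iii$) of Lemma~\ref{split} applies.

C2) Sufficiency is C1. If $\rho_D\ge1$, part $ii$) of Lemma~\ref{jsr} gives a sequence and an initial state with $\xi[k]\not\to0$, whatever $f$ is. It remains to treat $\rho_M\ge1$. Here the types of the steps must be produced by a single function $f$.

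First, the matrices defining $\rho_M$ have no common invariant line. By A1 we may fix all entries of $\sigma$ except $\kappa$, and let $\kappa$ take infinitely many values. The matrix $M(\sigma,1)=(h,1)\T(-h\kappa,1)$ has rank one, so an invariant line is its range or its kernel. The kernel varies with $\kappa$, so a common invariant line must be spanned by $(h,1)\T$. But
\[
M(\sigma,h\kappa)(h,1)\T=(1-h^2\kappa)(h,1)\T+(h(1-h\kappa),0)\T
\]
lies on that line only if $h\kappa=1$. Let $|\cdot|_*$ be the norm given by part $iii$) of Lemma~\ref{jsr}.

Start all agents with the same position $\bar x[0]\ne p[0]$ and the same velocity, with all these vectors on the first coordinate axis. Then $\xi[k]=0$ and $\phi_k=0$ for all $k$. We choose $\sigma_k$ and values of $f$ inductively. Before step $k$, the function $f$ will have been defined only at $\bar x[l]$ and $p[l]$ for $l<k$, and we will have
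\begin{equation}\label{fresh}
\bar x[k]\notin\{\bar x[0],\dots,\bar x[k-1],p[0],\dots,p[k]\}.
\end{equation}
Select $\sigma\in\Sigma$ and a type of step whose matrix $M$ satisfies $|M\zeta[k]|_*\ge|\zeta[k]|_*$. If $f(p[k])$ is undefined, set it to zero. By (\ref{fresh}), $f(\bar x[k])$ is still undefined. Set it to $f(p[k])-1$ if the selected step is improving, and to $f(p[k])$ otherwise. This forces the selected type of step.

Since $y[k]\ne0$, both $\bar x[k+1]$ and $y[k+1]$ are nonconstant affine functions of $\kappa$. Hence (\ref{fresh}) fails at time $k+1$ for only finitely many values of $\kappa$. By A1 we can choose $\sigma_k$ avoiding these values, and so close to $\sigma$ that
\[
|\zeta[k+1]|_*\ge(1-2^{-k-1})|\zeta[k]|_* .
\]
This completes the induction. Set $f=0$ off the countable set of visited points. Then $f$ is Borel and $\inf_k|\zeta[k]|_*>0$, so MCO does not converge.

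C3) Let $\gamma<0$. The matrix $\Psi(k,l)$ is determined by $\sigma_0,\dots,\sigma_{k-1}$, and so is independent of $\kappa_k$. Lemma~\ref{energy} gives $\E_kV(\Psi(k+1,l)a)\le\varrho^2V(\Psi(k,l)a)$ for every $a\in\R^2$. Hence $\E\|\Psi(k,l)\|\le C\varrho^{k-l}$.

Choose $\max\{e^\gamma,\varrho\}<r_1<r<1$, and put $J_k=\sum_{l\le k}r_1^l\|\Psi(k,l)\|$. Then $\E J_k\le C(k+1)r_1^k$, so $\sum_kr^{-k}J_k<\infty$ a.s. Also $\|\xi[l]\|=O(r_1^l)$ a.s., so (\ref{voc}) gives $\|\zeta[k]\|=O(J_k)=O(r^k)$ a.s. Exponential convergence follows from Lemma~\ref{split}.

Now let $\gamma\ge0$. By Lemma~\ref{lyap}, a.s.\ the vectors $\xi[0]$ for which $\xi[k]\to0$ form a proper subspace. This subspace has measure zero and does not depend on $f$. Fubini's theorem completes the proof.
\end{IEEEproof}

\begin{remark}
Conclusion C1 includes finite sets $\Sigma$, and the necessity of $\rho_D<1$ does not use A1. If the objective may change with $k$, then A1 can be dropped from C2 altogether. Indeed, when $\xi=0$ and $y\ne0$, a linear objective forces either type of step, and when $\xi=0$ and $y=0$ the two types coincide. Part $ii$) of Lemma~\ref{jsr} then applies.\hfill$\blacklozenge$
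\end{remark}

\begin{remark}
Conclusion C3 covers cases that no result on arbitrary sequences can cover. For $h=1$, two nonimproving steps with $\kappa=0$, followed by one with $\kappa=1$, multiply $\zeta$ by $-\one\one\T$, which has the eigenvalue $-2$. So $\rho_M>1$ when $\kappa$ ranges over $[0,1]$, although the uniform law on $[0,1]$ satisfies (\ref{K}).\hfill$\blacklozenge$
\end{remark}

Our second result removes the requirement that the coefficients be shared.

\begin{theorem}\label{agent}
Assume A0, with a law that does not depend on $h$, and let
\[
F=\begin{bmatrix}0&I\\-\E B&-\E A\end{bmatrix}.
\]
\begin{itemize}
\item[$i$)] If $F$ is Hurwitz, there are $h_1,c_*>0$ with the following property. For every $h\le h_1$, every $f$ and every initial state, MCO converges exponentially a.s., and $\E\|Z[k]-Z^\dagger\|=O((1-c_*h^2)^k)$.
\item[$ii$)] If $F$ has an eigenvalue with positive real part, then $\E\|\xi[k]\|\to\infty$ for all sufficiently small $h$, almost every initial state and every $f$.
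\end{itemize}
\end{theorem}

\begin{IEEEproof}
By (\ref{xi}), $D_k=I+O(h)$ and $\E D_k=I+hF+O(h^2)$. Moreover $g_k=O(1)$, and $\E g_k=0$ because $\E K=\bar\kappa I$.

$i$) Let $P$ be the positive definite solution of $F\T P+PF=-I$, and put $W_0(\xi)=\xi\T P\xi$. Since $\E[g_k\T PD_k]=O(h)$,
\[
\E_kW_0(\xi^+)\le W_0(\xi)-h\|\xi\|^2+Ch^2(\|\xi\|^2+y^2).
\]
This gives (\ref{ga}) for small $h$. The bounds (\ref{gb}) are immediate from part $i$) of Lemma~\ref{split}. All constants are independent of $h$, so Lemma~\ref{gain} applies.

$ii$) Since $\E g_k=0$, we have $\E\xi[k]=(\E D_0)^k\xi[0]$ for every $f$. For small $h$, the matrix $(\E D_0-I)/h=F+O(h)$ has an eigenvalue with positive real part. Hence $\E D_0$ has an eigenvalue outside the closed unit disk, and $\|\E\xi[k]\|\to\infty$ for all $\xi[0]$ outside a proper subspace.
\end{IEEEproof}

\begin{remark}
Suppose that the graphs are undirected and independent of the coefficients, and that $\E\eta_{i,k}=\bar\eta>0$ and $\E\mu_{i,k}=\bar\mu$ for all $i$. The eigenvalues of $F$ are then the roots of $s^2+\bar\eta\lambda s+\bar\mu\lambda+\bar\kappa$, where $\lambda$ runs over the eigenvalues $\lambda_2,\dots,\lambda_q$ of $\E L_k$. So $F$ is Hurwitz exactly when the mean graph is connected, even if every individual graph is disconnected.\hfill$\blacklozenge$
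\end{remark}

\begin{remark}
The order $h^2$ in the rate cannot be improved. Take shared coefficients with $h^2\kappa_k<1$, and let $n=1$, $f(x)=-x$, $\xi[0]=0$ and $y[0]=hu[0]>0$. Every step is then improving, and $\E u[k]=(1-h^2\bar\kappa)^ku[0]$.\hfill$\blacklozenge$
\end{remark}

\section{Evaluation of the Convergence Criteria}\label{eval}

\subsection{Constant Coefficients}

Triangularizing $U\T LU$ shows that the characteristic polynomial of $D(\sigma)$ is $\prod_{i=2}^q\chi_{\lambda_i}$, where
\[
\chi_\lambda(s)=(s-1)^2+h\eta\lambda(s-1)+h^2(\mu\lambda+\kappa)s.
\]

\begin{corollary}\label{const}
Let the digraph and the shared coefficients be constant, with $0<h<2$. Then MCO converges for every $f$ and every initial state if and only if $0<h\kappa(2+h)<4$ and all roots of $\chi_{\lambda_2},\dots,\chi_{\lambda_q}$ lie in the open unit disk. For an undirected graph, the condition on the roots is equivalent to
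\[
\eta\lambda_2>0,\qquad 2h\eta\lambda_q+h^2(\mu\lambda_q+\kappa)<4.
\]
\end{corollary}

\begin{IEEEproof}
The condition on the roots says that $\rho_D<1$, which is necessary. For constant $\kappa$, condition (\ref{K}) reads $|1-h\kappa|+h^2\kappa/2<1$. When $h<2$, this is equivalent to $0<h\kappa(2+h)<4$. In that case Lemma~\ref{energy} gives $\rho_M<1$, and C1 proves sufficiency.

The characteristic polynomial of $M(\sigma,h\kappa)$ equals $h^2\kappa$ at $1$ and $4-h\kappa(2+h)$ at $-1$. If either value is nonpositive, this matrix is not Schur. Convergence then fails for a constant $f$ and some initial state with $\xi[0]=0$.

Finally, a real monic quadratic $\chi$ has both roots in the open unit disk exactly when $\chi(0)<1$, $\chi(1)>0$ and $\chi(-1)>0$. This gives the last assertion.
\end{IEEEproof}

\subsection{Uniformly Distributed Coefficients}

We turn to the coefficient law used in \cite{HZ1}. In \emph{shared sampling}, the coefficients are shared, and all $\eta_k,\mu_k,\kappa_k$ are independent and uniform on $[0,1]$. In \emph{agent-wise sampling}, all $\eta_{i,k},\mu_{i,k},\kappa_{i,k},\kappa_{p,k}$ are independent and uniform on $[0,1]$.

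Growth of the mean does not in general imply growth of the sample paths. The next lemma limits how much uniform noise can slow that growth.

\begin{lemma}\label{neg}
There is $s>0$ such that $\E|1+X|^{-s}\le e^{0.55s}$ for every finite linear combination $X$ of independent centered uniform variables.
\end{lemma}

\begin{IEEEproof}
Sums of independent symmetric unimodal variables are symmetric unimodal (Wintner), and every symmetric unimodal law is a mixture of centered uniform laws (Khintchine); see \cite[Ch.~1]{DJ}. It therefore suffices to treat $X=\tau\omega$, with $\omega$ uniform on $[-1,1]$, uniformly in $\tau\ge0$. Let $0<s\le1/2$.

If $\tau\ge4$, then $\E|1+\tau\omega|^{-s}\le\E|\tau\omega|^{-s}=\tau^{-s}/(1-s)\le1$.

Let $\tau\le4$ and $Y=\log|1+\tau\omega|$. For $\tau\le1$,
\[
\E Y=\tfrac12\E\log(1-\tau^2\omega^2)\ge\tfrac12\E\log(1-\omega^2)=\log2-1>-\tfrac12 .
\]
For $\tau>1$, put $a=1/\tau$. Direct integration gives
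\[
\E Y=-\log a-1+\tfrac12\big[(1+a)\log(1+a)+(1-a)\log(1-a)\big]\ge-\log a-1+\tfrac12a^2\ge-\tfrac12 .
\]
Moreover, $\E[Y^2e^{|Y|/2}]$ is bounded for $\tau\le4$. Indeed, $Y$ is bounded when $\tau\le1/2$, and otherwise $1+\tau\omega$ has density at most one and takes values in $[-3,5]$. Taylor's formula now gives $\E e^{-sY}\le1+s/2+Cs^2$, which is at most $e^{0.55s}$ for small $s$.
\end{IEEEproof}

\begin{theorem}\label{unif}
Let the graph be fixed and undirected, and let $h_k=h$.
\begin{itemize}
\item[$i$)] With shared sampling, MCO converges exponentially a.s., for every $f$ and every initial state, if
\[
h<\frac{6\lambda}{2\lambda^2+3\lambda+3}\qquad\text{for }\lambda=\lambda_2\text{ and for }\lambda=\lambda_q .
\]
\item[$ii$)] For every $t\in(0,3)$ there is $q_0$ such that the same conclusion holds with agent-wise sampling and $h=t/q$, on the complete graph with unit weights and $q\ge q_0$ nodes.
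\item[$iii$)] With either kind of sampling, suppose that
\begin{equation}\label{div}
22h\lambda_q+14h^2(\lambda_q+1)>121 .
\end{equation}
Then for every $f$ and almost every initial state, $\|\xi[k]\|$ tends to infinity exponentially a.s. Condition (\ref{div}) holds whenever $h\lambda_q\ge11/2$. It also holds for $h=1$ on every connected graph with unit weights and $q\ge3$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
$i$) Let $X$ and $Y$ be the components of $\delta$ and $hw$ along an eigenvector of $U\T LU$ with eigenvalue $\lambda$. Then
\[
Y^+=\alpha Y-\beta X,\qquad X^+=X+Y^+,\qquad \alpha=1-h\lambda\eta_k,\quad \beta=h^2(\lambda\mu_k+\kappa_k).
\]
Put $m=\E\beta=h^2(\lambda+1)/2$. Then $\operatorname{Var}\beta=h^4(\lambda^2+1)/12\le m^2/3$. The form $H=mX^2+(1-m)Y^2$ satisfies $H^+=mX^2+2mXY^++(Y^+)^2$. Since $\alpha$ and $\beta$ are independent, the cross terms cancel in expectation, and
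\begin{align}
H-\E_kH^+&=(m^2-\operatorname{Var}\beta)X^2+(1-m-\E\alpha^2)Y^2\nonumber\\
&\ge\tfrac23m^2X^2+h\big[\lambda-\tfrac h6(2\lambda^2+3\lambda+3)\big]Y^2.\label{H}
\end{align}
The bracket is concave in $\lambda$ and positive at $\lambda_2$ and $\lambda_q$, so it is positive at every $\lambda_i$. In particular $m<1$, and $H$ is positive definite. Thus $\E\|D_{k-1}\cdots D_0\|^2$ decays exponentially, and $\gamma<0$. The hypothesis also implies $h<1$, so (\ref{K}) holds and C3 applies.

$ii$) We verify (\ref{ga}) and (\ref{gb}) with constants depending only on $t$. Here $\lambda_2=\dots=\lambda_q=q$. Let $X_i=x_i-\bar x$ and $Y_i=h(v_i-u)$. Define $m$, $\alpha_i$ and $\beta_i$ as above, with $\lambda=q$ and the coefficients of agent $i$. The next values of the vectors $X$ and $Y$ are the orthogonal projections onto $\one^\perp$ of $X+\tilde Y$ and $\tilde Y$, where
\[
\tilde Y_i=\alpha_iY_i-\beta_iX_i-h^2(\kappa_{i,k}-\tfrac12)y .
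\]
For large $q$ we have $m<1$. Put
\[
W_0=\|X\|^2+\frac{1-m}{m}\|Y\|^2=\|\delta\|^2+\frac{2(1-m)}{q+1}\|w\|^2\le\|\xi\|^2 .
\]
The projections do not increase $W_0$. The term containing $y$ leaves the mean of $\tilde Y_i$ unchanged and adds $h^4[(X_i+y)^2-X_i^2]/12$ to its variance. Since $\sum_iX_i=0$, these additions sum to $qh^4y^2/12$. Summing (\ref{H}) over the agents and dividing by $m$, we obtain
\[
\E_kW_0^+\le W_0-\tfrac23m\|\delta\|^2-\frac{2}{q+1}\Big(t-\frac{t^2}3-m\Big)\|w\|^2+\frac{h^2}6y^2 .
\]
We have $m\ge th/2$ and $2/(q+1)\ge h/t$, and $m\to0$ as $q\to\infty$. This proves (\ref{ga}) for large $q$.

Next, $\|w^+\|\le2\|w\|+(t+h)\|\delta\|+\sqrt{th}\,|y|/2$. Also,
\[
d=-\sum_i\big[\eta_{i,k}(v_i-u)+(\mu_{i,k}+\kappa_{i,k}/q)X_i\big]
\]
has conditional mean zero and conditional variance at most $\|\xi\|^2/6$. This proves (\ref{gb}). Since $h=t/q\to0$, Lemma~\ref{gain} applies for large $q$.

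$iii$) With either kind of sampling, $\E_k\xi^+=\bar D\xi$, where $\bar D=D(h,\frac12,\frac12,\frac12,L)$. For these coefficients, (\ref{div}) says that $\chi_{\lambda_q}(-7/4)<0$. So $\bar D$ has a real eigenvalue $\vartheta<-7/4$. Let $\ell$ be a corresponding real left eigenvector, and put $\psi_k=\ell\T\xi[k]$. For almost every initial state, $\psi_0\ne0$.

Given the past, $\psi_{k+1}$ is an affine function of the independent uniform coefficients of step $k$, and its mean is $\vartheta\psi_k$. If $\psi_k\ne0$, we can therefore write $\psi_{k+1}=\vartheta\psi_k(1+X)$, where $X$ is conditionally of the form in Lemma~\ref{neg}. By induction, $\psi_k\ne0$ a.s.\ and
\[
\E|\psi_k|^{-s}\le|\psi_0|^{-s}\big(e^{0.55}/|\vartheta|\big)^{sk}.
\]
Since $e^{0.55}<1.74<7/4$, we can choose $r$ with $1<r<|\vartheta|e^{-0.55}$. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ $|\psi_k|\ge r^k$ for all large $k$.

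Clearly $h\lambda_q\ge11/2$ implies (\ref{div}). Finally, a connected graph with $q\ge3$ contains a path on three nodes. With unit weights, the vector equal to $(1,-2,1)$ on this path and zero elsewhere has Rayleigh quotient at least $3$. So $\lambda_q\ge3$, and for $h=1$ the left side of (\ref{div}) is at least $122$.
\end{IEEEproof}

\begin{remark}
Part $iii$) covers the unit step, uniform coefficients and complete graph used in \cite{HZ1}. It concerns the recursion as stated, with no bounds imposed on positions or velocities. It makes no claim about the best objective value recorded during a finite run, which is what the experiments in \cite{HZ1} report.\hfill$\blacklozenge$
\end{remark}

\section{Conclusion}\label{concl}

We have replaced the sufficient conditions of \cite{HZ1} by exact criteria for shared coefficients, and proved convergence for small steps when the agents draw their own coefficients. For uniform coefficients on large complete graphs, the step must be reduced to order $1/q$, and this order suffices. Three questions remain open: the sharp constant between $3$ and $11/2$, the random shared case when (\ref{K}) fails, and an exact almost sure criterion for agent-wise coefficients at a given step.

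\begin{thebibliography}{99}
\bibitem{KE} J. Kennedy and R. Eberhart, ``Particle swarm optimization,'' in \emph{Proc. IEEE Int. Conf. Neural Networks}, 1995.
\bibitem{ZH13} H. Zhang and Q. Hui, ``Multiagent coordination optimization: A control-theoretic perspective of swarm intelligence algorithms,'' in \emph{Proc. IEEE Congr. Evol. Comput.}, 2013.
\bibitem{HZ1} Q. Hui and H. Zhang, ``Convergence analysis and parallel computing implementation for the multiagent coordination optimization algorithm,'' arXiv:1306.0225, 2013.
\bibitem{CK} M. Clerc and J. Kennedy, ``The particle swarm: Explosion, stability, and convergence in a multidimensional complex space,'' \emph{IEEE Trans. Evol. Comput.}, vol.~6, 2002.
\bibitem{Poli} R. Poli, ``Mean and variance of the sampling distribution of particle swarm optimizers during stagnation,'' \emph{IEEE Trans. Evol. Comput.}, vol.~13, 2009.
\bibitem{CE} C. W. Cleghorn and A. P. Engelbrecht, ``Particle swarm stability: A theoretical extension using the non-stagnate distribution assumption,'' \emph{Swarm Intell.}, vol.~12, 2018.
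\bibitem{BHK} G. Borghi, H. Huang, and D. Kim, ``Long-time stability and convergence of particle swarm optimization,'' arXiv:2607.24696, 2026.
\bibitem{KHJK} D. Ko, S.-Y. Ha, S. Jin, and D. Kim, ``Convergence analysis of the discrete consensus-based optimization algorithm with random batch interactions and heterogeneous noises,'' arXiv:2107.14383, 2021.
\bibitem{BHW} J. Byeon, S.-Y. Ha, and J.-H. Won, ``Discrete consensus-based optimization,'' arXiv:2403.03430, 2024.
\bibitem{YCC} W. Yu, G. Chen, and M. Cao, ``Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems,'' \emph{Automatica}, vol.~46, 2010.
\bibitem{HZ2} Q. Hui and H. Zhang, ``Semistability-based convergence analysis for paracontracting multiagent coordination optimization,'' arXiv:1308.2930, 2013.
\bibitem{HZ16} Q. Hui and H. Zhang, ``Global convergence analysis of swarm optimization using paracontraction and semistability theory,'' in \emph{Proc. Amer. Control Conf.}, 2016.
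\bibitem{ZH17} H. Zhang and Q. Hui, ``Parallel multiagent coordination optimization algorithm: Implementation, evaluation, and applications,'' \emph{IEEE Trans. Autom. Sci. Eng.}, vol.~14, 2017.
\bibitem{BHCH} O. Beker, C. V. Hollot, Y. Chait, and H. Han, ``Fundamental properties of reset control systems,'' \emph{Automatica}, vol.~40, 2004.
\bibitem{BW} M. A. Berger and Y. Wang, ``Bounded semigroups of matrices,'' \emph{Linear Algebra Appl.}, vol.~166, 1992.
\bibitem{Bar} N. E. Barabanov, ``Lyapunov indicator of discrete inclusions, I--III,'' \emph{Autom. Remote Control}, vol.~49, 1988.
\bibitem{Wirth} F. Wirth, ``The generalized spectral radius and extremal norms,'' \emph{Linear Algebra Appl.}, vol.~342, 2002.
\bibitem{FK} H. Furstenberg and H. Kesten, ``Products of random matrices,'' \emph{Ann. Math. Statist.}, vol.~31, 1960.
\bibitem{BP} P. Bougerol and N. Picard, ``Strict stationarity of generalized autoregressive processes,'' \emph{Ann. Probab.}, vol.~20, 1992.
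\bibitem{DJ} S. Dharmadhikari and K. Joag-Dev, \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.
\end{thebibliography}
\end{document}
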